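# A Universal Effective-Capacity Bound for Shannon-Rate Rayleigh Links and a Spectral Criterion for Its Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless links are commonly provisioned from the approximation $\mathbb P(W>x)\approx\gamma e^{-\theta x}$, where the effective capacity at $\theta$ matches the effective bandwidth. Bounds that attain this exponent at finite thresholds usually need a tractable predictive state, which band-limited fading does not provide. We remove this requirement for Shannon-rate service over stationary Rayleigh fading. For every Doppler spectrum, we prove $\mathbb E(W-x)^+\le e^{-\theta x}/\theta$ and $\mathbb P(W>x)\le e^{1-\theta x}$ at all thresholds. The constant in the first bound is optimal. The result covers multicarrier, multiantenna links with independent transmit columns, and associated or squared-Gaussian arrivals. It yields a monotone hierarchy of valid bounds and a packet-delay guarantee. With a line-of-sight component, no universal constant exists. We then determine when the exponential form has the correct order. For a stable single-antenna, single-carrier link with constant arrivals and a bounded spectral density, the true prefactor tends to zero if and only if the fading autocovariances satisfy $\sum_k k|r_k|^2=\infty$. It also tends to zero for Clarke's spectrum.

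## I. Introduction

Statistical quality-of-service (QoS) provisioning rests on a relation between resources and the tail of the stationary workload $W$. Large-deviation theory identifies the decay rate of this tail [1], [2]. The effective capacity of Wu and Negi [3] expresses that rate through the statistics of a fading channel, and it has been developed for multiantenna links [4]. Designers then use $e^{-\theta x}$, possibly multiplied by a constant, as the violation probability at a finite threshold. The asymptotic theory does not justify this step. Choudhury et al. [5] showed that the omitted prefactor can be very large or very small. Low-latency designs therefore validate the approximation for individual traffic models [6].

Two families of methods give guarantees at finite thresholds. Stochastic network calculus with moment generating functions [7] permits general dependence, but its union bound has a prefactor that diverges as $\theta$ approaches the true decay rate. Martingale methods attain that rate for independent [8], Markovian [9], and autoregressive (AR) inputs [10], with prefactors that generally depend on a state model. Fan et al. [11] recently showed how a valid state-conditioned bound can be completed and refined monotonically to the stationary tail. Their construction starts from a sufficient predictive state. In their squared-Gaussian traffic example, the conditional tail already fails to decay uniformly over states.

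Physical fading models pose a greater difficulty. Clarke's model [12] is band-limited, so its past determines its future. Conditioning on the channel history then leaves no randomness in the service for a martingale argument to use. A common response is to substitute a finite-state Markov channel [13], in which case the guarantee applies to the substitute. This leaves two questions for the Gaussian channel itself. How much safety margin does the effective-capacity approximation need? When does it have the correct order?

Theorem 1 answers the first question for Shannon-rate Rayleigh links with independent transmit columns and associated or squared-Gaussian arrivals. A factor $e$ suffices, whatever the Doppler spectrum, signal-to-noise ratio (SNR), load, or threshold.

Theorem 2 addresses the second question for a single antenna, a single carrier, and constant arrivals. For bounded spectral densities, the true prefactor vanishes at large thresholds exactly when $\sum_k k|r_k|^2$ diverges. It also vanishes for Clarke's unbounded density. For Clarke fading, therefore, no positive constant $\gamma$ makes $\gamma e^{-\theta x}$ asymptotically exact.

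The proof of Theorem 1 splits the running maximum into its increments, as in the maximal inequalities of Newman and Wright [15] for associated variables [14]. Rayleigh service, however, need not be associated. Its outage sets are also nonconvex in general, so Royen's Gaussian correlation inequality [16] does not apply. We use instead that the Shannon rate is plurisubharmonic, together with Berndtsson's complex Prékopa theorem [17]. Barthe and Cordero-Erausquin [18] proved a related covariance inequality for two plurisubharmonic functions, whereas we need one for indicators of sublevel sets. The proof of Theorem 2 conditions on the variables of a Gaussian mixture, a device used for correlation inequalities in [19].

Section II gives the model. Sections III and IV prove the workload and packet-delay bounds. Section V treats specific channels, and Section VI establishes the tightness criterion, with two technical proofs in the appendices. Section VII concludes.

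## II. System Model and Problem Formulation

### A. Block-Based Queue with Correlated Fading

A first-in–first-out (FIFO) queue receives work $A_k$ at the start of block $k\in\mathbb Z$ and can serve $S_k$ during that block. Write $A(I)=\sum_{k\in I}A_k$, and likewise for other sequences. Intervals $(m,n]$ consist of integers. The causal stationary solution of $W_k=(W_{k-1}+A_k-S_k)^+$ is
$$
W=W_0=\sup_{n\ge0}\{A(-n,0]-S(-n,0]\}. \tag{1}
$$
The virtual delay is $D_{\rm vir}=\min\{d\ge0:S(0,d]\ge W\}$.

The link has $N_c$ subcarriers and transmits at the Shannon rate
$$
S_k=b\sum_{m=1}^{N_c}\log\det\big(\mathbf I+H_{k,m}H_{k,m}^*\big),\qquad H_{k,m}\in\mathbb C^{N_r\times N_t}. \tag{2}
$$
Here $b>0$, and the SNR is absorbed into $H$. We make two assumptions.

**(S)** The channel coefficients are jointly circularly symmetric complex Gaussian with mean zero, and they are stationary in $k$. The $N_t$ column processes are mutually independent.

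**(A)** The arrivals are independent of the channel, have mean $\bar a\in(0,\infty)$, and satisfy $A_k=A'_k+\|\xi_k\|^2$. The sequence $A'$ is nonnegative, stationary, and associated. The process $\xi$ is a stationary centered real Gaussian vector process independent of $A'$. Either term may vanish.

Assumption (S) allows arbitrary correlation over time, subcarriers, and receive antennas. Its independence clause is empty when $N_t=1$.

Association means that any two nondecreasing functions of finitely many coordinates have nonnegative covariance whenever it exists [14]. Independent sequences are associated. Thus (A) includes constant arrivals, compound-Poisson arrivals, and the squared-Gaussian AR budget of [11].

### B. Problem Formulation

For $\theta>0$, the effective bandwidth and effective capacity are
$$
\alpha(\theta)=\lim_{n\to\infty}\frac{\log\mathbb E e^{\theta A(0,n]}}{n\theta},\qquad
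C(\theta)=-\lim_{n\to\infty}\frac{\log\mathbb E e^{-\theta S(0,n]}}{n\theta}. \tag{3}
$$
Section III shows that both logarithms are superadditive in $n$. The limits therefore exist, with $\alpha(\theta)=\infty$ allowed.

Our first objective is a bound at every threshold under the sole condition $\alpha(\theta)\le C(\theta)$, with a constant that does not depend on the model. Our second is to decide when such a bound becomes arbitrarily conservative at large thresholds.

## III. Outage Correlation and State-Free Workload Bounds

### A. Positive Correlation of Outage Events

A continuous function on $\mathbb C^N$ is plurisubharmonic (psh) if its restriction to every complex line is subharmonic. Call $u:\mathbb C^N\to\mathbb R$ *admissible* if it is continuous, psh, and invariant under $z\mapsto e^{i\phi}z$. Finite sums and maxima preserve admissibility. The function $\log(1+z^*Qz)$ is admissible for every $Q\succeq0$.

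We use the following case of [17, Theorem 1.2]. If $\varphi(t,w)$ is psh on $\mathbb C\times\mathbb C^N$ and invariant under $w\mapsto e^{i\phi}w$, then $-\log\int e^{-\varphi(t,w)}dw$ is subharmonic in $t$. The next lemma is a direct consequence.

**Lemma 1 (Covariance Comparison).** *Let $g$ and $g'$ be circular Gaussian vectors with covariances $\Sigma\succeq\Sigma'$. For every admissible $u$ and real $c$,*
$$\mathbb P(u(g')\le c)\ge\mathbb P(u(g)\le c).$$

*Proof.* Let $w_1,w_2$ be independent standard complex Gaussian vectors, and set
$$g_t=(\Sigma')^{1/2}w_1+t(\Sigma-\Sigma')^{1/2}w_2,\qquad t\in\mathbb C.$$
This expression is holomorphic in $(t,w_1,w_2)$. For $m>0$, the cited theorem therefore applies to $m(u(g_t)-c)^++\|w_1\|^2+\|w_2\|^2$. Hence
$$\psi(t)=-\log\mathbb E e^{-m(u(g_t)-c)^+}$$
is subharmonic. Rotating $w_2$ shows that $\psi$ depends only on $|t|$. The sub-mean inequality gives $\psi(0)\le\psi(1)$. Now let $m\to\infty$. ∎

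**Proposition 1 (Outage Correlation).** *Assume (S). Let $I_1,\dots,I_p,J\subset\mathbb Z$ be finite, let $c_1,\dots,c_p$ be real, and put $O=\bigcap_i\{S(I_i)\le c_i\}$. For every $\theta>0$,*
$$
\mathbb E\big[\mathbf 1_Oe^{-\theta S(J)}\big]\ge\mathbb P(O)\,\mathbb E e^{-\theta S(J)}. \tag{4}
$$

*Proof.* Collect column $j$ of all matrices involved into a vector $g_j$ with covariance $\Sigma_j$. Let $\mu$ be the law of $(g_1,\dots,g_{N_t})$ tilted by $e^{-\theta S(J)}$, that is, reweighted by this factor and normalized. We must show $\mu(O)\ge\mathbb P(O)$.

If $h_1,\dots,h_{N_t}$ are the columns of a matrix $H$, then
$$
\det(\mathbf I+HH^*)=(1+h_j^*B_j^{-1}h_j)\det B_j,\qquad B_j=\mathbf I+\sum_{i\ne j}h_ih_i^*. \tag{5}
$$
Thus $u=\max_i\{S(I_i)-c_i\}$ is admissible in $g_j$ for any fixed values of the other columns.

For a gamma variable $\Gamma$ of shape $\theta b$ and unit scale, $(1+q)^{-\theta b}=\mathbb Ee^{-\Gamma q}$. By (5), the tilting factor is therefore a positive mixture of functions $e^{-g_j^*Tg_j}$ with $T\succeq0$ when the other columns are fixed. The conditional law $\mu_j(\cdot\mid y)$ of column $j$, given that the others equal $y$, is then a mixture of circular Gaussian laws with covariances
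$$\Sigma_j^{1/2}(\mathbf I+\Sigma_j^{1/2}T\Sigma_j^{1/2})^{-1}\Sigma_j^{1/2}\preceq\Sigma_j.$$
For any two values $y,y'$ of the other columns, Lemma 1 gives
$$
\mu_j\big(\{v:u(v,y')\le0\}\mid y\big)\ge\mathbb P\big(u(g_j,y')\le0\big). \tag{6}
$$

Draw a configuration from $\mu$. Resample columns $1,\dots,N_t$ in turn, each from its conditional law given the current values of the others. Each step preserves $\mu$, so the final configuration $(\zeta_1,\dots,\zeta_{N_t})$ has law $\mu$. Independently draw $(g_1,\dots,g_{N_t})$ from the original law, and set
$$p_j=\mathbb P\big(u(\zeta_1,\dots,\zeta_j,g_{j+1},\dots,g_{N_t})\le0\big).$$
Condition on the initial configuration, on $\zeta_1,\dots,\zeta_{j-1}$, and on $g_{j+1},\dots,g_{N_t}$. Then $\zeta_j$ has a law $\mu_j(\cdot\mid y)$, while $g_j$ keeps its original law by independence. Inequality (6) gives $p_j\ge p_{j-1}$. Hence $\mu(O)=p_{N_t}\ge p_0=\mathbb P(O)$. ∎

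Integrating (4) over the level sets of $e^{-\theta S(I)}$ shows that $\log\mathbb Ee^{-\theta S(0,n]}$ is superadditive.

Inequality (4) cannot be deduced from association, as the following example shows. Take a scalar channel with equal spectral lines at $\pm1/3$. Up to scale,
$$(h_0,h_1,h_2)=(-2\epsilon g_2,\ g_1+\epsilon g_2,\ -g_1+\epsilon g_2),\qquad\epsilon^2=1/3,$$
with $g_1,g_2$ independent and standard. Tilt by $\exp(\lambda\min\{|h_1|^2,|h_2|^2\})$ with $0<\lambda<1$. The density of $y=|g_2|^2$ becomes proportional to
$$e^{-y}\int_0^\infty e^{-x^2+\lambda(x-\epsilon\sqrt y)^2}dx.$$
As $\lambda\uparrow1$, this increases to a multiple of $y^{-1/2}e^{-2y/3}$. The tilted mean of $y$ therefore tends to $3/4<1$. Two increasing functions of the channel powers are thus negatively correlated.

### B. A Record Inequality

The event $\{W>x\}$ is a union of outage events, whereas (4) concerns intersections. We pass from one to the other through the increments of the running maximum.

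For a real sequence $u=(u_n)_{n\ge0}$, put $\bar u_{-1}=0$ and $\bar u_n=\max\{0,u_0,\dots,u_n\}$. Define
$$
\Delta_n(u)=\bar u_n-\bar u_{n-1}=\big(\min\{u_n,\,u_n-u_0,\dots,u_n-u_{n-1}\}\big)^+. \tag{7}
$$
Fix $\theta>0$. Since $u_n=\bar u_n$ whenever $\Delta_n(u)>0$,
$$
\theta e^{-\theta u_n}\Delta_n(u)\le e^{-\theta\bar u_{n-1}}-e^{-\theta\bar u_n}. \tag{8}
$$

**Definition 1 (Record Certificate).** A deterministic sequence $(v_n)_{n\ge0}$ *certifies* a random sequence $(Y_n)_{n\ge0}$ if, for every deterministic real sequence $c$,
$$
\sum_{n\ge0}e^{\theta c_n-v_n}\,\mathbb E\Delta_n(Y-c)\le\frac1\theta. \tag{9}
$$

Any larger sequence $v$ is then also a certificate.

**Lemma 2 (Squared-Gaussian Input).** *Let $Y_n=\sum_{k=1}^n\|\xi_k\|^2$ with $\xi$ as in (A). If $v_n=\log\mathbb Ee^{\theta Y_n}$ is finite for every $n$, then $v$ is superadditive and certifies $Y$.*

*Proof.* On a finite horizon, write $Y_n=w^{\mathsf T}Q_nw$ with $w$ standard Gaussian and $0=Q_0\preceq Q_1\preceq\cdots$. Let $\mathbb E_n$ denote expectation after tilting by $e^{\theta Y_n}$. Under this tilt, $w$ is centered Gaussian with covariance $(\mathbf I-2\theta Q_n)^{-1}$, which increases with $n$. By Anderson's inequality [20], an even convex function of a centered Gaussian vector increases stochastically with the covariance.

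For $u=Y-c$, each $\bar u_n$ is even and convex in $w$. Hence (8) gives
$$
\theta e^{\theta c_n-v_n}\mathbb E\Delta_n(u)
=\theta\,\mathbb E_n\big[e^{-\theta u_n}\Delta_n(u)\big]
\le\mathbb E_{n-1}e^{-\theta\bar u_{n-1}}-\mathbb E_ne^{-\theta\bar u_n}.
$$
The first term on the right is read as $1$ when $n=0$. Summation proves (9).

Tilting by $e^{\theta(Y_{n+m}-Y_n)}$ also increases the covariance, and hence the mean of $e^{\theta Y_n}$. By stationarity, this is the inequality $v_{n+m}\ge v_n+v_m$. ∎

**Lemma 3 (Adding an Independent Process).** *Let $v$ certify $Y$. Let $X$ be a stationary sequence independent of $Y$, and put $M_n=\mathbb Ee^{\theta X(0,n]}$. Suppose that $\lambda=\sup_{n\ge1}n^{-1}\log M_n$ is finite and that*
$$
\mathbb E\big[\mathbf 1_Oe^{\theta X(J)}\big]\ge\mathbb P(O)\,\mathbb Ee^{\theta X(J)} \tag{10}
$$
*for all finite sets $I_1,\dots,I_p,J$ and all events $O=\bigcap_i\{X(I_i)\ge t_i\}$. Then, for every integer $d\ge0$, the sequence $v_n+(n+d)\lambda$ certifies $Y_n+X(0,n+d]$.*

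*Proof.* Fix $c$. Put $u_n=Y_n+X(0,n+d]-c_n$ and $w_n=e^{\theta c_n-v_n}\mathbb E\Delta_n(u)$.

By (7), conditionally on $Y$, each event $\{\Delta_n(u)\ge y\}$ with $y>0$ has the form $O$. Integrating (10) over $y$ and averaging over $Y$ gives
$$
M_{N-n-d}\,\mathbb E\Delta_n(u)\le\mathbb E\big[\Delta_n(u)e^{\theta X(n+d,N]}\big],\qquad N\ge n+d.
$$
Set $c'_n=c_n-X(0,n+d]$. For $N\ge d$, it follows that
$$
\sum_{n=0}^{N-d}w_nM_{N-n-d}
\le\mathbb E\Big[e^{\theta X(0,N]}\sum_{n\ge0}e^{\theta c'_n-v_n}\Delta_n(Y-c')\Big]
\le\frac{M_N}\theta. \tag{11}
$$
The last step applies (9) conditionally on $X$.

For $0<z<e^{-\lambda}$, the series $\hat M(z)=\sum_{N\ge0}M_Nz^N$ is finite and positive. Multiply (11) by $z^N$ and sum over $N\ge d$ to obtain
$$\hat M(z)\sum_{n\ge0}w_nz^{n+d}\le\hat M(z)/\theta.$$
Cancel $\hat M(z)$ and let $z\uparrow e^{-\lambda}$. ∎

**Theorem 1 (Universal Effective-Capacity Bound).** *Assume (S) and (A), and let $\theta>0$. If $\alpha(\theta)\le C(\theta)$, then for every real $x$ and integer $d\ge0$,*
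$$
\mathbb E\big(W-S(0,d]-x\big)^+\le\frac1\theta\,e^{-\theta x-\theta C(\theta)d}. \tag{12}
$$
*In particular,*
$$
\mathbb EW\le\frac1\theta,\qquad
\mathbb P(W>x)\le e^{1-\theta x},\qquad
\mathbb P(D_{\rm vir}>d)\le e^{1-\theta C(\theta)d}. \tag{13}
$$
*If $\alpha(\theta)>C(\theta)$, then $\mathbb Ee^{\theta W}=\infty$.*

*Proof.* Property (10) holds for $A'$ by association and for $-S$ by Proposition 1. It is unaffected by time reversal. It also makes $\log M_n$ superadditive, so the supremum defining $\lambda$ is a limit.

Apply Lemma 2 to the reversed process $\xi$, and enlarge its certificate to $n\lim_m v_m/m$. Apply Lemma 3 first to $X_k=A'_{1-k}$ with shift zero, and then to $X_k=-S_{d+1-k}$ with shift $d$. Writing $\alpha=\alpha(\theta)$ and $C=C(\theta)$, we find that $n\theta\alpha-(n+d)\theta C$ certifies
$$Y_n=A(-n,0]-S(-n,d].$$
With $c_n=x$, inequality (9) becomes
$$
\sum_{n\ge0}e^{n\theta(C-\alpha)}\,\mathbb E\Delta_n(Y-x)\le\frac1\theta e^{-\theta x-\theta Cd}. \tag{14}
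$$
The weights are at least one, and (1) gives $\sum_n\Delta_n(Y-x)=(W-S(0,d]-x)^+$. This proves (12).

The bound on $\mathbb EW$ is the case $x=d=0$. The tail bounds follow from $\mathbf 1_{\{y>x\}}\le\theta(y-x+1/\theta)^+$.

Finally, $\mathbb Ee^{\theta W}\ge\mathbb Ee^{\theta A(0,n]}\,\mathbb Ee^{-\theta S(0,n]}$ for every $n$. The right side is unbounded when $\alpha>C$. ∎

The theorem improves bounds obtained by any other method. Suppose $\mathbb P(W>x)\le Ke^{-\theta x}$ for some $K$ and all $x\ge0$. Then $\mathbb Ee^{\theta'W}<\infty$ for $0<\theta'<\theta$, so (13) holds at each such $\theta'$. Letting $\theta'\uparrow\theta$ shows that the bound remains valid with $K=e$.

The constant in (12) is optimal. For independent Rayleigh blocks and constant arrivals $0<a<\mathbb ES_0$, let $C(\theta)=a$. The overshoot of the net input is at most $a$, so the usual exponential change of measure gives $\mathbb P(W>x)\ge e^{-\theta(x+a)}$ for $x\ge0$. As $a\uparrow\mathbb ES_0$, the product $\theta a$ tends to zero.

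### C. Monotone Refinement Without a Predictive State

The weights in (14) yield a hierarchy of the kind sought in [11]. Let $W^{(n)}$ be the workload after $n$ blocks started empty. Put $G_n(x)=\mathbb E(W^{(n)}-x)^+$ for $n\ge0$, and $G_{-1}=0$.

**Corollary 1 (Certified Hierarchy).** *Assume (S), (A), and $e^{\theta(\alpha(\theta)-C(\theta))}\le\eta<1$. For $n\ge-1$, define*
$$
\begin{aligned}
\varrho_n(x)&=\frac{e^{-\theta x}}\theta-\sum_{k=0}^n\eta^{-k}\big(G_k(x)-G_{k-1}(x)\big),\\
U_n(x)&=G_n(x)+\eta^{n+1}\varrho_n(x),\qquad
B_n(x)=\inf_{y<x}\frac{U_n(y)-G_n(x)}{x-y}.
\end{aligned}
$$
*Then $B_{-1}(x)=e^{1-\theta x}$ and $B_n(x)\downarrow\mathbb P(W\ge x)$ for every $x$.*

*Proof.* Let $G(x)=\mathbb E(W-x)^+$. Inequality (14) with $d=0$ gives
$$\varrho_n\ge\sum_{k>n}\eta^{-k}(G_k-G_{k-1})\ge\eta^{-n-1}(G-G_n).$$
Thus $G\le U_n\le G+\eta^{n+1}e^{-\theta x}/\theta$. Also $U_n-U_{n+1}=(1-\eta)\eta^{n+1}\varrho_{n+1}\ge0$. Hence $U_n\downarrow G$, while $G_n\uparrow G$. Therefore $B_n(x)$ decreases to
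$$\inf_{y<x}\frac1{x-y}\int_y^x\mathbb P(W>s)\,ds=\mathbb P(W\ge x).$$
For $n=-1$, the infimum is attained at $y=x-1/\theta$. ∎

## IV. Palm Transfer to Packet Completion Delay

Suppose the arrivals form a stationary stream of packets with lengths $L_i\le L$. Let $D_i$ be the completion block of packet $i$ minus its arrival block. Let $\mathcal N$ be the set of packets arriving in block zero, with $\mathbb E|\mathcal N|<\infty$. The packet-Palm and length-weighted delay violation probabilities are
$$
p_{\rm pkt}(d)=\frac{\mathbb E\sum_{i\in\mathcal N}\mathbf 1_{\{D_i>d\}}}{\mathbb E|\mathcal N|},\qquad
\hat p(d)=\frac{\mathbb E\sum_{i\in\mathcal N}L_i\mathbf 1_{\{D_i>d\}}}{\bar a}.
$$

**Proposition 2 (Packet-Delay Bound).** *Assume (S), (A), and $\alpha(\theta)\le C(\theta)$. For every integer $d\ge0$,*
$$
\hat p(d)\le\frac{C(\theta)}{\bar a}\,e^{1+\theta L-\theta C(\theta)d}. \tag{15}
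$$
*If the lengths are independent and identically distributed, and independent of the packet counts and the channel, then $p_{\rm pkt}(d)\le\hat p(d)$.*

*Proof.* Consider the packets that arrive by block zero and are incomplete after block $d$. By stationarity, their expected total length is $\bar a\sum_{j\ge d}\hat p(j)$. At most one of them is partly served, so their total length is at most $(W-S(0,d]+L)^+$. With $\kappa=\theta C(\theta)$, inequality (12) gives
$$\sum_{j\ge d}\hat p(j)\le\frac{e^{\theta L-\kappa d}}{\theta\bar a}.$$
Let $m=\lceil1/\kappa\rceil$. If $d\ge m-1$, then $m\hat p(d)\le\sum_{j\ge d-m+1}\hat p(j)$. This proves (15), since $1/m\le\kappa$ and $\kappa(m-1)\le1$. If $d<m-1$, the right side of (15) is at least one, because $C(\theta)\ge\alpha(\theta)\ge\bar a$.

With all other variables fixed, $D_i$ is nondecreasing in $L_i$. Under the stated independence, $L_i$ and $\mathbf 1_{\{D_i>d\}}$ thus have nonnegative conditional covariance. Summing over $i\in\mathcal N$ proves the last claim. ∎

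By Jensen's inequality, the factor $C(\theta)/\bar a$ is at most the reciprocal of the mean load.

## V. Channel-Model Instantiations

### A. Block-Fading Certificates and Clarke's Spectrum

Applying Theorem 1 requires a lower bound on $C(\theta)$. Let $\mathbf h_k$ stack the channel coefficients of block $k$, and let frequencies $\nu$ range over $[-1/2,1/2]$.

**Proposition 3 (Single-Block Certificate).** *Assume (S). Suppose the spectral measure of $\mathbf h$ dominates $\Phi(\nu)\,d\nu$, where $0\preceq\Phi(\nu)\preceq\tau\Sigma$, $\Sigma=\int\Phi$, and $\tau\ge1$. Let $S^0$ be the service (2) of one block whose coefficients are circular Gaussian with covariance $\Sigma$. Then*
$$
C(\theta)\ge-\frac1{\theta\tau}\log\mathbb Ee^{-\theta\tau S^0}. \tag{16}
$$

*Proof.* By the Cauchy–Binet formula, $\det(\mathbf I+HH^*)$ is one plus the sum of the squared moduli of the minors of $H$. Hence $S(0,n]$ is admissible jointly in all coefficients. By Lemma 1, replacing the spectrum by $\Phi$ can only increase $\mathbb Ee^{-\theta S(0,n]}$. After this replacement, the covariance of $n$ blocks is at most $\tau$ times its block diagonal.

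For centered Gaussian vectors with that property and nonnegative measurable $\phi_k$, [21, Theorem 1] states that
$$\mathbb E\prod_k\phi_k(\mathbf h_k)\le\prod_k\big(\mathbb E\phi_k(\mathbf h_k)^\tau\big)^{1/\tau}.$$
Taking $\phi_k=e^{-\theta S_k}$ proves (16). ∎

Consider a scalar Clarke channel with mean SNR $s$ and normalized Doppler frequency $0<\nu_D<1/2$. Its spectral density is
$$
f(\nu)=\frac{s}{\pi\sqrt{\nu_D^2-\nu^2}}\,\mathbf 1_{\{|\nu|<\nu_D\}}. \tag{17}
$$
Take $\Phi=s/(\pi\nu_D)$ on the band and zero elsewhere. Let $\mathcal E$ be a unit-mean exponential variable. Then (13) holds whenever
$$
\alpha(\theta)\le-\frac{2\nu_D}\theta\log\mathbb E\Big(1+\frac{2s}\pi\,\mathcal E\Big)^{-\theta b/(2\nu_D)}.
$$
The right side is the effective-capacity formula for independent fading with coherence length $1/(2\nu_D)$ and an SNR lower by $1.96$ dB. That formula therefore gives a guarantee for the Clarke channel itself.

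For any scalar channel with a nonzero spectral density $f$, we may take $\Phi=\min\{f,p\}$ with $p$ arbitrarily large. Together with Jensen's inequality, (16) gives
$$
\lim_{\theta\downarrow0}C(\theta)=\mathbb ES_0,\qquad\lim_{\theta\to\infty}\theta C(\theta)=\infty. \tag{18}
$$

### B. Channels with a Line-of-Sight Component

The zero-mean assumption in (S) cannot be dropped.

**Proposition 4 (No Universal Constant for Rician Fading).** *For every $K$, there are a stationary scalar Rician channel, a constant arrival rate $a<\mathbb ES_0$, and $\theta,x>0$ such that $a\le C(\theta)$ and $\mathbb P(W>x)>Ke^{-\theta x}$. Here $C$ is defined using a limit superior in (3).*

*Proof.* Let $g_k$ be independent standard complex Gaussians. For small $\sigma>0$, take
$$h_k=1+\sigma(g_k-g_{k-1}),\qquad S_k=\log(1+|h_k|^2),\qquad a=\log2-\sigma.$$
The real Hessian of $\log(1+|h|^2)$ has norm at most $2$, so
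$$\big|\log(1+|1+z|^2)-\log2-\operatorname{Re}z\big|\le|z|^2. \tag{19}$$
Thus $\mathbb ES_0\ge\log2-2\sigma^2>a$. The linear terms telescope, giving
$$na-S(0,n]\le-n\sigma+\sigma|g_0|+\sigma|g_n|+4\sigma^2\sum_{k=0}^n|g_k|^2.$$
Let $\theta=1/(8\sigma^2)$. Since $\mathbb Ee^{|g_k|^2/2}=2$, we obtain $\theta(a-C(\theta))\le\log2-1/(8\sigma)<0$.

Take $x=\sigma$. By (19), $\mathbb P(a-S_0>\sigma)$ tends to $\mathbb P(\mathcal N(0,1)>2)>0$ as $\sigma\downarrow0$. This probability is at most $\mathbb P(W>x)$, while $e^{-\theta x}=e^{-1/(8\sigma)}\to0$. ∎

## VI. A Spectral Criterion for Tightness

In this section, $S_k=b\log(1+|h_k|^2)$, where $h$ satisfies (S) and has a spectral density $f$. Write $r_k=\mathbb E[h_k\bar h_0]$. Arrivals are constant, with $0<a<\mathbb ES_0$. By changing the workload unit, we take $b=1$ in the proofs.

The function $\Lambda(\theta)=\theta(a-C(\theta))$ is finite and convex. It is negative for small $\theta>0$ by (18). It is positive for large $\theta$, because superadditivity gives $\Lambda(\theta)\ge\log\mathbb Ee^{\theta(a-S_0)}$. It therefore has a unique positive root $\theta^\star$. Define the true prefactor
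$$\gamma(x)=e^{\theta^\star x}\,\mathbb P(W>x).$$
Theorem 1 states that $\gamma\le e$.

**Theorem 2 (Spectral Criterion).** *In this setting, the following hold.*

1. *If $\sum_{k\ge1}k|r_k|^2<\infty$, then $\liminf_{y\to\infty}y^{-1}\int_0^y\gamma(x)\,dx>0$.*
2. *If $f$ is bounded, there are $c_1,c_2>0$, depending on $f$, $a$, and $b$, such that for all $x\ge0$,*
$$\gamma(x)\le c_1\exp\Big(-c_2\sum_{1\le k\le x/a}k|r_k|^2\Big).$$
3. *If the Fourier coefficients $\hat g_k$ of $g=1/(1+f)$ satisfy $\sum_{k\ge1}k|\hat g_k|^2=\infty$, then $\gamma(x)\to0$ as $x\to\infty$.*

*In particular, for bounded $f$, $\gamma(x)\to0$ if and only if $\sum_{k\ge1}k|r_k|^2=\infty$.*

A condition of the same form governs the constant term in the strong Szegő theorem for Toeplitz determinants [22]. Here the transform of the service is an average of determinants with random diagonal weights, and its behavior must also be transferred to a first-passage probability. The next two lemmas supply these steps. We write $[P,Q]=PQ-QP$ and use $\|\cdot\|$ for the Frobenius norm.

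**Lemma 4 (Interaction Between Windows).** *Let $I,J$ be disjoint finite sets, let $R$ be the covariance of $(h_k)_{k\in I\cup J}$, and let $\Pi$ be the coordinate projection onto $I$. Put $Z(s,t)=\mathbb Ee^{-sS(I)-tS(J)}$. For each $\theta>0$, there is $c>0$, depending only on $\theta$ and $r_0$, such that for $0\le s,t\le\theta$,*
$$
\partial_s\partial_t\log Z(s,t)\ge c\,\big\|[\Pi,(\mathbf I+R)^{-1}]\big\|^2, \tag{20}
$$
$$
Z(s,t)\le Z(s,0)\,Z(0,t)\exp\Big(st\sum_{i\in I,\,j\in J}|r_{i-j}|^2\Big). \tag{21}
$$

Let $X_n=na-S(0,n]$ and $z_n=\mathbb Ee^{\theta^\star X_n}$. Let $\mathbb P_n$ be the law tilted by $e^{\theta^\star X_n}$.

**Lemma 5 (Uniform Occupation Bound).**
$$\sup_{y\in\mathbb R}\ \sum_{n\ge1}\mathbb P_n(y\le X_n\le y+1)<\infty.$$

Appendices A and B prove these lemmas.

*Proof of Theorem 2.* Write $\theta=\theta^\star$. The reversed channel has the law of its complex conjugate, so $W$ has the law of $\sup_{n\ge0}X_n$. Superadditivity gives $z_n\le1$ and $n^{-1}\log z_n\to0$.

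For part 1, put $\chi=\exp(\theta^2\sum_{k\ge1}k|r_k|^2)$. Two adjacent intervals contain at most $k$ pairs at distance $k$ with one point in each. Hence (21) gives $\chi z_{2n}\le(\chi z_n)^2$. If $\chi z_n<1$ for some $n$, iteration would contradict $n^{-1}\log z_n\to0$. Thus $z_n\ge1/\chi$ for all $n$.

Fix an integer $\ell\ge1$ and set $\omega_j=e^{\theta X_{j\ell}}$. For $i<j$, inequality (21) with $(s,t)=(\theta,\theta/2)$ and superadditivity give
$$\mathbb E\sqrt{\omega_i\omega_j}\le\chi\,e^{(j-i)\ell\Lambda(\theta/2)}.$$
For nonnegative numbers,
$$\max_{1\le j\le N}\omega_j\ge\sum_{j=1}^N\omega_j-\sum_{1\le i<j\le N}\sqrt{\omega_i\omega_j}.$$
Since $\Lambda(\theta/2)<0$, a sufficiently large $\ell$ makes the expectation of the right side at least $N/(2\chi)$ for every $N$. The left side is at most $\exp(\theta\min\{\sup_nX_n,\,aN\ell\})$. Therefore
$$1+\theta\int_0^{aN\ell}\gamma(x)\,dx\ge\frac N{2\chi},$$
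which proves part 1.

For the other parts, note that $X_n\le na$. The union bound and a change of measure give
$$\gamma(x)\le\sum_{n>x/a}z_n\,\mathbb E_n\big[e^{-\theta(X_n-x)}\mathbf 1_{\{X_n>x\}}\big].$$
Splitting $(x,\infty)$ into unit intervals and applying Lemma 5 yields
$$
\gamma(x)\le c_1\sup_{n>x/a}z_n. \tag{22}
$$
Apply (20) with $I=(-n,0]$ and $J=(0,n]$, and call the covariance $R_n$. Integrating over $[0,\theta]^2$ and using $z_{2n}\le1$ gives
$$
z_n^2\le\exp\Big(-c\,\theta^2\big\|[\Pi,(\mathbf I+R_n)^{-1}]\big\|^2\Big). \tag{23}
$$

Suppose $f$ is bounded. The identity $[\Pi,R_n]=-(\mathbf I+R_n)[\Pi,(\mathbf I+R_n)^{-1}](\mathbf I+R_n)$ gives
$$\big\|[\Pi,(\mathbf I+R_n)^{-1}]\big\|^2\ge\frac{2}{(1+\sup f)^4}\sum_{k=1}^nk|r_k|^2.$$
With (22) and (23), this proves part 2.

For general $f$, let $e_j$ be the Fourier mode with index $j$. Project $e_j/(1+f)$ orthogonally in $L^2((1+f)\,d\nu)$ onto the modes with indices in $(-n,n]$. The normal equations identify the coefficients of this projection with column $j$ of $(\mathbf I+R_n)^{-1}$. Trigonometric polynomials are dense in this space, so entry $(i,j)$ converges to $\hat g_{i-j}$. By Fatou's lemma,
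$$\liminf_{n\to\infty}\big\|[\Pi,(\mathbf I+R_n)^{-1}]\big\|^2\ge2\sum_{k\ge1}k|\hat g_k|^2.$$
If the sum diverges, (22) and (23) prove part 3. ∎

For a flat spectrum on $|\nu|<\nu_D<1/2$, $|r_k|$ is proportional to $|\sin(2\pi k\nu_D)|/k$. Part 2 then gives $\gamma(x)=O(x^{-c})$ for some $c>0$.

For Clarke's spectrum (17), the function $g$ jumps between $0$ and $1$ at the band edges. By Parseval's identity, the sum in part 3 is a positive multiple of
$$\iint\frac{|g(\nu)-g(\nu')|^2}{\sin^2\pi(\nu-\nu')}\,d\nu\,d\nu',$$
which diverges at a jump. Thus $\mathbb P(W>x)=o(e^{-\theta^\star x})$ at every SNR and every stable constant arrival rate. By Theorem 1, no larger exponent is valid.

For a first-order Gauss–Markov channel, $r_k$ decays geometrically and part 1 applies. Replacing Clarke fading by that model therefore changes the asymptotic form of the workload tail.

## VII. Conclusion

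Under (S) and (A), the effective-capacity condition bounds the workload at every threshold. The expected excess obeys the exponential bound with the optimal constant, and the tail probability needs a margin of at most a factor $e$. These bounds and their monotone refinement require no predictive state. For scalar links with constant arrivals and a bounded spectral density, the sum $\sum_kk|r_k|^2$ decides whether the true prefactor vanishes.

We have not determined whether the factor $e$ in (13) can be replaced by one. Theorem 2 also leaves undecided those unbounded densities that satisfy neither part 1 nor part 3. The proofs use the logarithmic rate (2), so discrete modulation tables and finite-blocklength rates need a further argument.

## Appendix A: Proof of Lemma 4

Put $q_k=|h_k|^2$. Let $T$ be a diagonal matrix, independent of $h$, with independent unit-scale gamma entries of shape $s$ on $I$ and shape $t$ on $J$. Shape zero means the constant zero. Tilt the joint law by $e^{-h^*Th}$. All expectations below refer to this tilted law, which has four properties.

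- The marginal of $h$ is the original law tilted by $e^{-sS(I)-tS(J)}$.
- Given $h$, we have $T_k=\Gamma_k/(1+q_k)\le\Gamma_k$, where the $\Gamma_k$ are independent gamma variables with the original shapes.
- Given $T$, the vector $h$ is circular Gaussian with covariance $K=(\mathbf I+RT)^{-1}R\preceq R$.
- The density of $T$ relative to its original product law is $\det(\mathbf I+TR)^{-1}/Z(s,t)$.

### A. Lower Bound

The left side of (20) equals $\operatorname{Cov}(S(I),S(J))$. Differentiation gives
$$\partial_{T_i}\log\det(\mathbf I+TR)=K_{ii},\qquad\partial_{T_j}K_{ii}=-|K_{ij}|^2.$$
The density of $T$ is therefore log-supermodular. By the Fortuin–Kasteleyn–Ginibre inequality [23], such a density makes $T$ associated. Each $\mathbb E[S_i\mid T]$ increases with $K_{ii}$, so it is nonincreasing in every $T_j$. These conditional means thus have nonnegative covariances.

For $u,v>0$, the Gaussian Laplace transform gives
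$$
\begin{aligned}
\operatorname{Cov}(e^{-uq_i},e^{-vq_j}\mid T)
&=\frac1{(1+uK_{ii})(1+vK_{jj})-uv|K_{ij}|^2}-\frac1{(1+uK_{ii})(1+vK_{jj})}\\
&\ge\frac{uv|K_{ij}|^2}{(1+ur_0)^2(1+vr_0)^2}.
\end{aligned}
$$
Insert this into the representation $\log(1+q)=\int_0^\infty(1-e^{-uq})e^{-u}\,du/u$. With $\kappa_0=\int_0^\infty e^{-u}(1+ur_0)^{-2}du$, the law of total covariance yields
$$
\operatorname{Cov}(S(I),S(J))\ge\kappa_0^2\,\mathbb E\sum_{i\in I,\,j\in J}|K_{ij}|^2=\frac{\kappa_0^2}2\,\mathbb E\|[\Pi,K]\|^2. \tag{24}
$$

Since $\Pi$ commutes with $T$, we have $(\mathbf I+RT)[\Pi,K](\mathbf I+TR)=[\Pi,R]$. Put
$$B=(\mathbf I+R)^{-1},\qquad\Xi=[\Pi,B],\qquad F=B(\mathbf I+RT)=B+(\mathbf I-B)T.$$
Then $\Xi=-B[\Pi,R]B=-F[\Pi,K]F^*$. Taking the inner product with the deterministic matrix $\Xi$ and applying Cauchy–Schwarz gives
$$
\|\Xi\|^2\le\big(\mathbb E\|F^*\Xi F\|^2\big)^{1/2}\big(\mathbb E\|[\Pi,K]\|^2\big)^{1/2}.
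$$

Because $0\preceq B\preceq\mathbf I$, the matrix $F^*\Xi F$ is a sum of four terms $T^i\Xi'T^j$ with $i,j\in\{0,1\}$, where $\Xi'$ is deterministic and $\|\Xi'\|\le\|\Xi\|$. Let $m_4$ be the larger of $1$ and the fourth moment of a gamma variable of shape $\theta$. Since $T$ is diagonal and $T_k\le\Gamma_k$, each term has mean squared norm at most $m_4\|\Xi\|^2$. It follows that
$$\mathbb E\|[\Pi,K]\|^2\ge\frac{\|\Xi\|^2}{16m_4}.$$
Together with (24), this proves (20).

### B. Upper Bound

Let $M=\mathbf I+T^{1/2}RT^{1/2}$. Let $M_0$ be its block-diagonal part for the partition $(I,J)$, and put $E=M-M_0$. The function $\phi(u)=\log\det(M_0+uE)$ satisfies $\phi'(0)=0$. Since $M_0+uE\succeq\mathbf I$ for $u\in[0,1]$, it also satisfies $\phi''\ge-\|E\|^2$ there. Hence
$$\log\det M-\log\det M_0\ge-\tfrac12\|E\|^2=-\sum_{i\in I,\,j\in J}T_iT_j|r_{i-j}|^2.$$
The formula for the density of $T$ gives
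$$\frac{Z(s,0)Z(0,t)}{Z(s,t)}=\mathbb E\,\frac{\det M}{\det M_0}.$$
Jensen's inequality and $\mathbb ET_iT_j\le\mathbb E\Gamma_i\Gamma_j=st$ now prove (21). ∎

## Appendix B: Proof of Lemma 5

Write $\theta=\theta^\star$ and $m_n=\mathbb E_nX_n$. Constants $c,c'>0$ may change between lines, but they do not depend on $n$ or $y$.

Represent $(h_1,\dots,h_n)=R^{1/2}w$, where $R$ is the covariance of this vector and $w$ is standard Gaussian in $\mathbb C^n$. Put
$$q_k=|h_k|^2,\qquad S=\sum_{k=1}^n\log(1+q_k),\qquad V=\sum_{k=1}^n\frac{q_k}{1+q_k}.$$

### A. Concentration

For $\beta>0$, consider the law with density proportional to $e^{-\varphi}$, where $\varphi=\|w\|^2+\beta S$. For $\beta=\theta$, this is $\mathbb P_n$.

We use Hörmander's estimate [24] in the following form. Let $\varphi$ be smooth and strictly psh. If a smooth real function $F\in L^2(e^{-\varphi})$ is orthogonal to the holomorphic functions in that space, then
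$$
\mathbb EF^2\le\mathbb E\sup_{\zeta\ne0}\frac{|\partial_\zeta F|^2}{\partial_\zeta\bar\partial_\zeta\varphi},
$$
where $\partial_\zeta$ is the complex derivative in direction $\zeta$. As in [25], this applies to every centered $F$ that is invariant under $w\mapsto e^{i\phi}w$. Indeed, averaging a holomorphic function over these rotations gives a constant.

With $\eta=R^{1/2}\zeta$, we have
$$
\partial_\zeta\bar\partial_\zeta\varphi\ge\beta\sum_k\frac{|\eta_k|^2}{(1+q_k)^2},\qquad
\partial_\zeta S=\sum_k\frac{\bar h_k\eta_k}{1+q_k},\qquad
\partial_\zeta V=\sum_k\frac{\bar h_k\eta_k}{(1+q_k)^2}.
$$
The mixture representation of Appendix A gives $\mathbb Eq_k\le r_0$. Cauchy–Schwarz therefore yields
$$
\operatorname{Var}S\le nr_0/\beta,\qquad\operatorname{Var}V\le nr_0/\beta. \tag{25}
$$
Consequently, $\log\mathbb E_ne^{t(X_n-m_n)}$ has second derivative at most $2nr_0/\theta$ for $|t|\le\theta/2$. Chernoff's bound with $t=\pm\theta/(2\sqrt n)$ gives
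$$
\mathbb P_n(|X_n-m_n|\ge u)\le c'e^{-cu/\sqrt n},\qquad u\ge0. \tag{26}
$$

### B. Probability of a Unit Interval

We first show that $\mathbb E_nV\ge cn$. Convexity of the logarithmic Laplace transform gives, for every $t>0$,
$$\liminf_{n\to\infty}\frac{\mathbb E_nS}n\ge\frac{(\theta+t)C(\theta+t)-\theta C(\theta)}t.$$
By (18), the right side is positive for large $t$. Hence $\mathbb E_nS\ge cn$ for all $n\ge1$. The inequality $\log(1+q)\le q/\sqrt{1+q}$ and Cauchy–Schwarz give $(\mathbb E_nS)^2\le nr_0\,\mathbb E_nV$, which proves the claim.

Let $\mathcal D=\frac12w\cdot\nabla$ on $\mathbb R^{2n}$. Then $\mathcal Dq_k=q_k$, $\mathcal DS=V$, and $\mathcal DV\le V$. For locally Lipschitz $F$ such that $F$ and $\nabla F$ grow at most polynomially, integration by parts gives
$$
\mathbb E_n\mathcal DF=\mathbb E_n[FY],\qquad Y=\|w\|^2+\theta V-n. \tag{27}
$$
Taking $F=1$ gives $\mathbb E_nY=0$. Taking $F=Y$ then gives $\mathbb E_nY^2\le\mathbb E_n[\|w\|^2+\theta V]=n$.

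Let $\mathcal I$ be a unit interval at distance $\delta\ge0$ from $\mathbb E_nS$, and set $\pi_n=\mathbb P_n(|S-\mathbb E_nS|\ge\delta)$. Let $\psi$ be the primitive of $\mathbf 1_{\mathcal I}$ that vanishes at $\mathbb E_nS$. Then $|\psi|\le1$, and $\psi$ vanishes within distance $\delta$ of that point. Applying (27) to $F=\psi(S)$ gives
$$\mathbb E_n\big[V\mathbf 1_{\{S\in\mathcal I\}}\big]\le\sqrt{n\pi_n}.$$
Since $\mathbb P_n(S\in\mathcal I)\le\pi_n$, the variance bound (25) gives
$$\mathbb E_n[V]\,\mathbb P_n(S\in\mathcal I)\le\sqrt{n\pi_n}+\sqrt{nr_0\pi_n/\theta}.$$
Combining this with $\mathbb E_nV\ge cn$ and (26), we obtain
$$
\mathbb P_n(y\le X_n\le y+1)\le\frac{c'}{\sqrt n}\,e^{-c|y-m_n|/\sqrt n}. \tag{28}
$$

### C. Summation over Window Lengths

By (20), tilting an adjacent window can only lower the mean service in a given window. Hence $m_{n+j}\ge m_n+m_j$. Convexity also gives
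$$\liminf_{j\to\infty}\frac{m_j}j\ge-\frac{2\Lambda(\theta/2)}\theta>0.$$
Together these imply $m_{n+j}-m_n\ge cj-c'$ for all $n,j\ge1$.

Choose $n_0\ge1$ to minimize $|y-m_{n_0}|$. Then
$$2|y-m_n|\ge|m_n-m_{n_0}|\ge c|n-n_0|-c'.$$
Since $|n-n_0|/\sqrt n\ge|\sqrt n-\sqrt{n_0}|$, inequality (28) gives
$$\sum_{n\ge1}\mathbb P_n(y\le X_n\le y+1)\le c'\sum_{n\ge1}n^{-1/2}e^{-c|\sqrt n-\sqrt{n_0}|}.$$
For each integer $j\ge1$, the weights $n^{-1/2}$ with $j\le\sqrt n<j+1$ sum to at most $3$. The series is therefore bounded uniformly in $n_0$. ∎
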